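# Recovering a Run of a Double-rank Minimization Algorithm from One Iteration: Quadratic Functions with Known Axes

Claude

*Autonomous unpublished manuscript*

Each iteration of the DFP and BFGS algorithms, and of the algorithms between them, corrects the iteration matrix by means of two vectors. This paper determines how much of the computation can be recovered from one such pair. The function is a given positive definite quadratic in $n$ variables, the line searches are exact, the run takes $n$ steps, and the eigenvectors of the scaled initial matrix are known. If the order of its eigenvalues is also known, the pair from any iteration but the last determines the iteration number, the initial matrix and the starting point, and the pairs that occur are characterized. If the order is unknown, the number of runs producing a given pair at the $i$th iteration is at most the Eulerian number $E(n-1,i)$, with equality on an explicit open set of pairs. Corresponding results are proved for two successive errors, which determine the initial matrix up to a factor.

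## 1. Introduction

The double-rank algorithms of Broyden (1967) alter their iteration matrix by a correction formed from two vectors. One is the step just taken, and the other is the product of the current matrix and the change in gradient. For quadratic functions and exact line searches, Broyden (1970) showed that the errors depend only on the starting point and the initial matrix, and that the effect of the free parameter of each update is removed by the next. The algorithm therefore forgets its parameters. We ask what it remembers. Which pairs of vectors can occur at one iteration, and can the run be recovered from them?

A pair supplies only $2n$ numbers, so it cannot determine a general initial matrix. We suppose that the eigenvectors of the initial matrix, scaled by the Hessian, are known. Exactly $2n$ real unknowns then remain, the eigenvalues and the starting point, together with the iteration number.

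Most earlier work proceeds from the initial data to the iterates. Forsgren & Odland (2018) characterized the matrices that give conjugate gradient directions, and Bourhis *et al.* (2026) gave a recurrence for the factor of proportionality within Broyden's class. In the inverse direction, Hestenes & Stiefel (1952) and Meurant (2020) constructed problems with prescribed sequences of coefficients or norms. Our question concerns the vectors themselves, at a single iteration.

It leads to the reconstruction of a Jacobi matrix from two adjacent components of each normalized eigenvector, with no eigenvalues given. The nearest results known to me use the eigenvalues and the first components (de Boor & Golub, 1978), the eigenvalues and one interior component (Gibson, 2002), or two complete eigenvectors (Gladwell, 1986).

In this paper we solve that problem (Section 3) and apply the solution to runs of $n$ steps, first for the correction vectors (Section 4) and then for successive errors (Section 5). Each ordering of the eigenvalues admits at most one run, up to a scale factor in the case of the errors, and this run is found by maximizing a concave function. Counting the orderings produces the Eulerian numbers. In Section 6 we show that the same numbers give the share of each iteration in the volume of possible pairs, whatever the set of spectra considered.

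Several of the devices are classical. The basic commutator identity is the Christoffel–Darboux formula. The use of a logarithmic potential to obtain one solution for each ordering goes back to Stieltjes (1885); see also Varchenko (1995). The argument by rotations is the cycle lemma (Spitzer, 1956). Sums like those in equation (3.2) occur in the integrals of the Neumann system (Moser, 1980), and Eulerian numbers count complex solutions of the similar scattering equations (Cachazo, He & Yuan, 2013). No result from these last two subjects is used.

## 2. Basic Theory

Let $F(\mathbf x)=\tfrac12(\mathbf x-\mathbf x^*)^T\mathbf A(\mathbf x-\mathbf x^*)$, where $\mathbf A$ is positive definite of order $n\ge2$, and let $\mathbf f_i$ be the gradient at $\mathbf x_i$. The step $\mathbf d_i=\mathbf x_{i+1}-\mathbf x_i$ minimizes $F$ along $-\mathbf H_i\mathbf f_i$, and $\mathbf y_i=\mathbf f_{i+1}-\mathbf f_i$. The matrix $\mathbf H_1$ is positive definite and

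$$\mathbf H_{i+1}=\mathbf H_i-\frac{\mathbf H_i\mathbf y_i\mathbf y_i^T\mathbf H_i}{\mathbf y_i^T\mathbf H_i\mathbf y_i}+\frac{\mathbf d_i\mathbf d_i^T}{\mathbf d_i^T\mathbf y_i}+\phi_i(\mathbf y_i^T\mathbf H_i\mathbf y_i)\,\mathbf c_i\mathbf c_i^T,\qquad \mathbf c_i=\frac{\mathbf d_i}{\mathbf d_i^T\mathbf y_i}-\frac{\mathbf H_i\mathbf y_i}{\mathbf y_i^T\mathbf H_i\mathbf y_i}. \tag{2.1}$$

The numbers $\phi_i\in[0,1]$ are fixed in advance. They are all zero for the DFP method and all unity for the BFGS method.

Following Broyden (1970) we scale by $\mathbf B=\mathbf A^{1/2}$, and put

$$\mathbf z_i=\mathbf B(\mathbf x_i-\mathbf x^*),\qquad \mathbf K_i=\mathbf B\mathbf H_i\mathbf B,\qquad \mathbf K=\mathbf K_1. \tag{2.2}$$

The line search then minimizes $\|\mathbf z\|$ along $-\mathbf K_i\mathbf z_i$. The two vectors in equation (2.1) become the *correction vectors*

$$\mathbf s_i=\mathbf B\mathbf d_i=\mathbf z_{i+1}-\mathbf z_i,\qquad \mathbf r_i=\mathbf B\mathbf H_i\mathbf y_i=\mathbf K_i\mathbf s_i. \tag{2.3}$$

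We take the known orthonormal eigenvectors of $\mathbf K$ as axes, so that $\mathbf K=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Light-face letters denote components along these axes; thus $s_j$ is the $j$th component of a vector $\mathbf s$.

**Definition 1.** A *run* is a pair $(\mathbf K,\mathbf z_1)$ in which the $\lambda_j$ are positive and distinct and no component of $\mathbf z_1$ is zero. It is *ordered* if $\lambda_1<\dots<\lambda_n$.

These are exactly the initial data for which $n$ steps are needed (Broyden, 1970, Section 4).

**Definition 2.** A *Lanczos basis* of a diagonal matrix $\boldsymbol\Lambda$ is an orthogonal matrix $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$ such that $\mathbf T=\mathbf Q^T\boldsymbol\Lambda\mathbf Q$ is tridiagonal, with diagonal elements $a_1,\dots,a_n$ and positive off-diagonal elements $b_1,\dots,b_{n-1}$.

We use the following standard facts (see e.g. Parlett, 1980). A Lanczos basis with a given unit vector $\mathbf q_1$ as first column exists if and only if the $\lambda_j$ are distinct and $\mathbf q_1$ has no zero component. It is then unique, and is the Gram–Schmidt orthonormalization of $\mathbf q_1,\boldsymbol\Lambda\mathbf q_1,\dots$. The $j$th row of $\mathbf Q$ is an eigenvector of $\mathbf T$ for $\lambda_j$, and has no two consecutive zeros. The eigenvalues of a proper leading block of $\mathbf T$ are simple and lie strictly between the extreme eigenvalues of $\mathbf T$. Note also that $-\mathbf Q$ is a Lanczos basis with the same $\mathbf T$.

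Our first lemma restates, in the form that we need, Theorems 5, 6, 7 and 9 of Broyden (1970).

LEMMA 1. *For a given run let $\mathbf Q$ be the Lanczos basis of $\mathbf K$ with $\mathbf q_1=\mathbf K\mathbf z_1/\|\mathbf K\mathbf z_1\|$, and write $\mathbf z_1=\sum\gamma_k\mathbf q_k$. Then $(-1)^{k-1}\gamma_k>0$, and*

$$\mathbf z_i=\sum_{k\ge i}\gamma_k\mathbf q_k,\qquad \mathbf s_i=-\gamma_i\mathbf q_i,\qquad \mathbf r_i=-\gamma_i(\kappa_i\mathbf q_i+b_i\mathbf q_{i+1}), \tag{2.4}$$

*where the last term is absent if $i=n$, and*

$$\kappa_1=a_1,\qquad \kappa_{k+1}=a_{k+1}-(1-\phi_k)b_k^2/\kappa_k. \tag{2.5}$$

*Moreover the vectors $(-1)^{k-1}\mathbf K^{1/2}\mathbf z_k$, when normalized, form a Lanczos basis of $\mathbf K$.*

*Proof.* The vector $\mathbf T\boldsymbol\gamma$ is a positive multiple of the first unit vector. By Cramer's rule, $\gamma_k$ is a positive multiple of $(-1)^{k-1}b_1\cdots b_{k-1}$.

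Let $\delta_k$ be the values given by (2.5) when every $\phi_k$ is zero. They are the pivots of $\mathbf T$, and by induction

$$0<\delta_k\le\kappa_k\le a_k. \tag{2.6}$$

Let $\mathbf T_i$ be the block of $\mathbf T$ in rows and columns $i,\dots,n$, with $a_i$ replaced by $\kappa_i$. It is positive definite, since with $\delta_i$ in that position it would be a Schur complement of $\mathbf T$.

Assume that $\mathbf z_i$ is as stated and that $\mathbf Q^T\mathbf K_i\mathbf Q=\mathbf I_{i-1}\oplus\mathbf T_i$. Both statements hold for $i=1$. The last $n-i$ elements of $\mathbf T\boldsymbol\gamma$ vanish, so $\mathbf K_i\mathbf z_i$ is a non-zero multiple of $\mathbf q_i$. The line search therefore removes the term $\gamma_i\mathbf q_i$, which gives $\mathbf z_{i+1}$, $\mathbf s_i$ and $\mathbf r_i$. For $i<n$, equation (2.1) now gives

$$\mathbf K_{i+1}-\mathbf K_i=(1-\kappa_i)\mathbf q_i\mathbf q_i^T-b_i(\mathbf q_i\mathbf q_{i+1}^T+\mathbf q_{i+1}\mathbf q_i^T)-(1-\phi_i)\frac{b_i^2}{\kappa_i}\mathbf q_{i+1}\mathbf q_{i+1}^T,$$

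and this completes the induction.

Finally $\mathbf K\mathbf z_l$ lies in the span of $\mathbf q_1,\dots,\mathbf q_l$, so $\mathbf z_k^T\mathbf K\mathbf z_l=0$ for $k>l$. From $\mathbf z_{k+1}=\mathbf z_k-\gamma_k\mathbf q_k$, the vector $(-1)^{k-1}\mathbf z_k$ is obtained from $\mathbf z_1$ by a polynomial in $\mathbf K$ of degree $k-1$ with positive leading coefficient. These two facts prove the last assertion.

## 3. Analysis of Two Adjacent Basis Vectors

In this section $\mathbf u,\mathbf v$ are orthonormal vectors and $b$ is a positive number. We write

$$W_{jl}=u_jv_l-u_lv_j,\qquad C_m=\sum_{j>m}u_jv_j. \tag{3.1}$$

We say that a Lanczos basis *contains* $(\mathbf u,\mathbf v,b)$ *at position* $i$ if $\mathbf q_i=\mathbf u$, $\mathbf q_{i+1}=\mathbf v$ and $b_i=b$. The main step is to express this by equations in which neither $i$ nor the other basis vectors appear.

LEMMA 2. *Let $\boldsymbol\Lambda$ be diagonal with distinct elements $\lambda_j$. Some Lanczos basis of $\boldsymbol\Lambda$ contains $(\mathbf u,\mathbf v,b)$ if and only if, for every $j$, $(u_j,v_j)\ne(0,0)$ and*

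$$u_jv_j=b\sum_{l\ne j}\frac{W_{jl}^2}{\lambda_j-\lambda_l}. \tag{3.2}$$

*The basis and the position are then unique.*

*Proof.* The condition $(u_j,v_j)\neq(0,0)$ is necessary by Section 2, and we assume it. Consider the following equations for a symmetric matrix $\mathbf P$:

$$\boldsymbol\Lambda\mathbf P-\mathbf P\boldsymbol\Lambda=b(\mathbf v\mathbf u^T-\mathbf u\mathbf v^T),\qquad \mathbf P\mathbf u=\mathbf u,\qquad \mathbf P\mathbf v=\mathbf 0. \tag{3.3}$$

The first says precisely that $P_{jl}=-bW_{jl}/(\lambda_j-\lambda_l)$ for $j\ne l$. The other two say that

$$P_{jj}\,(u_j,\;v_j)=\Big(u_j-\sum_{l\ne j}P_{jl}u_l,\;-\sum_{l\ne j}P_{jl}v_l\Big).$$

This can be solved for $P_{jj}$ if and only if $u_jv_j+\sum_{l\ne j}P_{jl}W_{jl}=0$, which is equation (3.2). Thus (3.3) has a solution exactly when (3.2) holds, and it never has more than one.

Suppose that a Lanczos basis contains $(\mathbf u,\mathbf v,b)$ at position $i$. Since $\mathbf T$ is tridiagonal, $\mathbf P=\sum_{k\le i}\mathbf q_k\mathbf q_k^T$ satisfies (3.3), so (3.2) holds. Moreover $i$ is the rank of $\mathbf P$. The vectors $\mathbf q_i,\mathbf q_{i-1},\dots,\mathbf q_1$ are generated from $\mathbf u$ by the Lanczos process for $\mathbf P\boldsymbol\Lambda\mathbf P$, and $\mathbf q_{i+1},\dots,\mathbf q_n$ from $\mathbf v$ by that for $(\mathbf I-\mathbf P)\boldsymbol\Lambda(\mathbf I-\mathbf P)$. This proves uniqueness.

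Conversely let $\mathbf P$ satisfy (3.3), and put $\mathbf N=b(\mathbf v\mathbf u^T-\mathbf u\mathbf v^T)$. Then $\mathbf N\mathbf P=b\mathbf v\mathbf u^T$ and $\mathbf P\mathbf N=-b\mathbf u\mathbf v^T$, so that

$$\boldsymbol\Lambda\mathbf P^2-\mathbf P^2\boldsymbol\Lambda=\mathbf N\mathbf P+\mathbf P\mathbf N=\mathbf N.$$

Hence $\mathbf P^2-\mathbf P$ commutes with $\boldsymbol\Lambda$ and is diagonal. It annihilates both $\mathbf u$ and $\mathbf v$, and is therefore null. Thus $\mathbf P$ is an orthogonal projector. Post-multiplying the first of equations (3.3) by $\mathbf P$ gives $(\mathbf I-\mathbf P)\boldsymbol\Lambda\mathbf P=b\mathbf v\mathbf u^T$, whence

$$\boldsymbol\Lambda=\mathbf P\boldsymbol\Lambda\mathbf P+(\mathbf I-\mathbf P)\boldsymbol\Lambda(\mathbf I-\mathbf P)+b(\mathbf u\mathbf v^T+\mathbf v\mathbf u^T). \tag{3.4}$$

Carry out the two Lanczos processes just described until they stop, obtaining $\mathbf u=\mathbf u_1,\dots,\mathbf u_\alpha$ in the range of $\mathbf P$ and $\mathbf v=\mathbf v_1,\dots,\mathbf v_\beta$ in its null space. By (3.4) their span is invariant under $\boldsymbol\Lambda$, so it is spanned by coordinate vectors. It contains $\mathbf u$ and $\mathbf v$, so it is the whole space. Again by (3.4), $[\mathbf u_\alpha,\dots,\mathbf u_1,\mathbf v_1,\dots,\mathbf v_\beta]$ is the required basis, proving the lemma.

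The position can be read off without knowing the eigenvalues. A *descent* of a sequence $\rho_1,\rho_2,\dots$ is an index $m$ with $\rho_{m+1}<\rho_m$. Throughout the paper a ratio with zero denominator is read as $+\infty$.

LEMMA 3. *Let $\lambda_1<\dots<\lambda_n$, and let a Lanczos basis contain $(\mathbf u,\mathbf v,b)$ at position $i$. Then $W_{m,m+1}\ne0$ for $1\le m<n$, and the sequence $v_j/u_j$ has exactly $i-1$ descents.*

*Proof.* For real $\lambda$ let $p_1=1,p_2,\dots,p_{i+1}$ satisfy the first $i$ equations of the system $(\mathbf T-\lambda\mathbf I)\mathbf p=\mathbf 0$, and let $\tilde p_n=1,\tilde p_{n-1},\dots,\tilde p_i$ satisfy the last $n-i$. The plane vectors $(p_i,p_{i+1})$ and $(\tilde p_i,\tilde p_{i+1})$ never vanish, and they are parallel exactly when $\lambda$ is an eigenvalue. Differentiating the recurrences with respect to $\lambda$ and summing gives

$$b(p_ip_{i+1}'-p_{i+1}p_i')=\sum_{k\le i}p_k^2,\qquad b(\tilde p_i\tilde p_{i+1}'-\tilde p_{i+1}\tilde p_i')=-\sum_{k>i}\tilde p_k^2 .$$

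The polar angle $\theta$ of the first vector is thus strictly increasing, and that of the second is strictly decreasing. Their difference increases by exactly $\pi$ between consecutive eigenvalues, so

$$0<\theta(\lambda_{m+1})-\theta(\lambda_m)<\pi .$$

Now $(u_j,v_j)$ is a non-zero multiple of $(p_i,p_{i+1})$ evaluated at $\lambda_j$. Hence $W_{m,m+1}\ne0$. It also follows that $[\lambda_m,\lambda_{m+1})$ contains at most one zero of $p_i$, and contains one exactly when $m$ is a descent of $v_j/u_j=\tan\theta(\lambda_j)$. The zeros of $p_i$ are the $i-1$ eigenvalues of the leading block of $\mathbf T$ of order $i-1$, and these lie in $(\lambda_1,\lambda_n)$. The lemma follows.

THEOREM 1. *There exist $\lambda_1<\dots<\lambda_n$ and a Lanczos basis of $\operatorname{diag}(\lambda_j)$ containing $(\mathbf u,\mathbf v,b)$ if and only if*

$$W_{m,m+1}\ne0\quad\text{and}\quad C_m>0,\qquad 1\le m<n. \tag{3.5}$$

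*The basis, the position and the gaps $g_m=\lambda_{m+1}-\lambda_m$ are then unique. The gaps maximize, over the positive orthant, the strictly concave function*

$$\Phi(\mathbf g)=b\sum_{j<l}W_{jl}^2\log(g_j+\dots+g_{l-1})-\sum_mC_mg_m. \tag{3.6}$$

*Proof.* The first condition is necessary by Lemma 3, and we assume it. It implies that no $(u_j,v_j)$ vanishes, so by Lemma 2 we need only solve equations (3.2). Their sum over all $j$ is an identity, because $\mathbf u^T\mathbf v=0$. Summing over $j>m$ therefore gives the equivalent system

$$C_m=b\sum_{j\le m<l}\frac{W_{jl}^2}{\lambda_l-\lambda_j},\qquad 1\le m<n. \tag{3.7}$$

This shows that $C_m>0$ is necessary. It also says that $\mathbf g$ is a stationary point of $\Phi$.

Every term of $\Phi$ is concave, and the terms with $l=j+1$ make the sum strictly concave. If all $C_m>0$ then $\Phi\to-\infty$ as $\|\mathbf g\|\to\infty$. On a bounded set every term is bounded above, so $\Phi\to-\infty$ also when any $g_m\to0$. Hence $\Phi$ has exactly one stationary point, its maximum, and Lemma 2 completes the proof.

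Since $\sum C_mg_m=\mathbf u^T\boldsymbol\Lambda\mathbf v=b$, the solution satisfies

$$\lambda_n-\lambda_1\le b/\min_mC_m. \tag{3.8}$$

## 4. Analysis of the Correction Vectors

By Lemma 1 the correction vectors are linearly independent at every iteration but the last. Given independent vectors $\mathbf s,\mathbf r$, we define orthonormal $\mathbf u,\mathbf v$ and scalars $\kappa$ and $b>0$ by

$$\mathbf s=\|\mathbf s\|\,\mathbf u,\qquad \mathbf r=\|\mathbf s\|\,(\kappa\mathbf u+b\mathbf v). \tag{4.1}$$

Conditions (3.5) then become, for $1\le m<n$,

$$s_mr_{m+1}\ne s_{m+1}r_m,\qquad (\mathbf s^T\mathbf s)\sum_{j>m}s_jr_j>(\mathbf s^T\mathbf r)\sum_{j>m}s_j^2. \tag{4.2}$$

When they hold, Theorem 1 supplies a position $i$, a basis $\mathbf Q$ and a diagonal matrix $\boldsymbol\Lambda_0$, which we normalize by $\lambda_1=0$. For $\sigma\ge0$ let $\kappa_k(\sigma)$ be the numbers (2.5) belonging to $\mathbf Q^T(\boldsymbol\Lambda_0+\sigma\mathbf I)\mathbf Q$. The proper leading blocks of this matrix are positive definite, so (2.6) holds for $k<n$ even when $\sigma=0$. We put $\kappa^*=\kappa_i(0)$.

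THEOREM 2. *Independent vectors $\mathbf s,\mathbf r$ are the correction vectors at some iteration of an ordered run if and only if (4.2) holds and $\kappa>\kappa^*$. The run and the iteration number $i$ are then unique, and $i-1$ is the number of descents of the sequence $r_j/s_j$.*

*Whenever (4.2) holds, $\kappa^*\le b/\min_m C_m$. For the DFP method the condition $\kappa>\kappa^*$ is equivalent to $s_1r_1>0$.*

*Proof.* Suppose that an ordered run produces the pair. By (2.4), its Lanczos basis or the negative of that basis contains $(\mathbf u,\mathbf v,b)$, at a position equal to the iteration number. Theorem 1 now gives (4.2) and determines $i$. It also shows that

$$\mathbf K=\boldsymbol\Lambda_0+\sigma\mathbf I,\qquad \sigma>0,\qquad \kappa_i(\sigma)=\kappa, \tag{4.3}$$

and that $\mathbf z_1$ is a multiple of $\mathbf K^{-1}\mathbf q_1$.

Conversely, if (4.3) holds, the run that starts from $\mathbf K^{-1}\mathbf q_1$ produces a non-zero multiple of $(\mathbf s,\mathbf r)$ at the $i$th iteration. Multiplying $\mathbf z_1$ by a scalar multiplies both correction vectors by that scalar, so exactly one multiple of $\mathbf K^{-1}\mathbf q_1$ produces $(\mathbf s,\mathbf r)$.

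By induction from (2.5), $\kappa_i(\sigma)-\sigma$ is continuous and non-decreasing. Hence (4.3) has one solution if $\kappa>\kappa^*$ and none otherwise. The formula for $i$ follows from Lemma 3, since $r_j/s_j=\kappa+bv_j/u_j$.

By (2.6), $\kappa^*\le\mathbf u^T\boldsymbol\Lambda_0\mathbf u$, and (3.8) gives the stated bound. For the DFP method let $(\nu_1,\dots,\nu_n)$ be the first row of $\mathbf Q$, which is a null vector of $\mathbf Q^T\boldsymbol\Lambda_0\mathbf Q$. Gaussian elimination gives $\kappa_k(0)\nu_k+b_k\nu_{k+1}=0$ for $k<n$, and in particular $\kappa^*u_1+bv_1=0$. Here $u_1\neq0$, since $u_1v_1=-C_1$. Thus $\kappa-\kappa^*=r_1/s_1$, completing the proof.

The iteration number and the gaps in the spectrum are thus found without knowledge of the $\phi_k$. The parameters enter only through the shift $\sigma$.

We now drop the assumption that the order of the eigenvalues is known. Let $E(N,i)$ be the Eulerian number, that is, the number of permutations of $1,\dots,N$ with exactly $i-1$ descents. Put

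$$\mu=\min_J\Big|\sum_{j\in J}u_jv_j\Big|, \tag{4.4}$$

where $J$ ranges over the non-empty proper subsets of $\{1,\dots,n\}$. We call the pair $(\mathbf s,\mathbf r)$ *general* if $\mu>0$ and $W_{jl}\ne0$ for all $j\ne l$. The other pairs lie on finitely many algebraic hypersurfaces.

THEOREM 3. *Let $1\le i<n$. Any pair $(\mathbf s,\mathbf r)$ is produced at the $i$th iteration by at most $E(n-1,i)$ runs. A general pair is produced by exactly $E(n-1,i)$ runs if $b<\mu\kappa$. For the DFP method the same is true of every general pair with $s_jr_j>0$ for all $j$.*

*Proof.* We may assume that $\mathbf s,\mathbf r$ are independent. A run determines an ordering of the axes by increasing eigenvalue. By Theorem 2 each ordering admits at most one run that produces the pair, and it does so at only one iteration. Divide the $n!$ orderings into $(n-1)!$ classes, each consisting of the cyclic rotations of one ordering.

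Take one ordering in a class, and let $S_0=0,S_1,\dots,S_{n-1}$ be the partial sums of the products $u_jv_j$ in that order. The complete sum is zero. The rotation that begins after the $m$th place has all its proper tail sums positive if and only if $S_m$ is strictly the greatest of $S_0,\dots,S_{n-1}$. Thus at most one ordering in the class satisfies (3.5). If the pair is general, the $S_m$ are distinct and exactly one ordering does so.

In an ordering that satisfies (3.5) the first product $u_jv_j$ is negative and the last is positive, and the same is true of the ratios $v_j/u_j$. Reading the ratios round a circle therefore adds one descent. By Lemma 3 the iteration number equals the number of descents round the circle, and this number depends only on the class.

Rank the $n$ ratios, breaking ties in any fixed way. This does not affect an ordering that satisfies (3.5), since no two neighbours on its circle are equal. Represent each class by the rotation in which the highest rank comes last. The number of descents round the circle is then one more than the number among the first $n-1$ places. Hence exactly $E(n-1,i)$ classes have $i$ descents round the circle, which proves the upper bound.

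For a general pair each of these classes yields a run provided that $\kappa>\kappa^*$ for its ordering. Since $\min C_m\ge\mu$, the last part of Theorem 2 shows that this holds under either hypothesis. The theorem follows.

The condition $b<\mu\kappa$ says that the angle between the correction vectors is less than $\arctan\mu$. For $n=5$, such a general pair occurs in 24 runs: once at the first iteration, eleven times at the second, eleven times at the third and once at the fourth.

For general pairs nothing is lost by considering only computations of $n$ steps. The correction vectors always lie in the span of $\mathbf z_1,\mathbf K\mathbf z_1,\dots$, so a repeated eigenvalue or a zero component of $\mathbf z_1$ would make some $W_{jl}$ vanish.

As an example take the BFGS method with $\mathbf s=(1,1,1)^T$ and $\mathbf r=(3,4,6)^T$. This pair occurs at the first iteration when $\mathbf K=\operatorname{diag}(3,4,6)$. It occurs at the second when $\mathbf K=\operatorname{diag}(4.8,\,1.3,\,6.9)$ and the first step is a suitable multiple of $\mathbf p=(2,-3,1)^T$. Indeed

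$$\mathbf p^T\mathbf s=0,\qquad \mathbf K\mathbf p=2.7\,\mathbf p+4.2\,\mathbf s,\qquad \mathbf K_2\mathbf s=\mathbf K\mathbf s-0.9\,\mathbf p=\mathbf r .$$

By Theorem 3 there is no other run.

## 5. Analysis of Successive Errors

We suppose next that the iteration matrix is not observed at all, and that we are given only two successive errors $\mathbf z,\mathbf z'$. By Lemma 1 the errors are unchanged when $\mathbf K$ is multiplied by a positive scalar, so this factor cannot be recovered. We show that for ordered runs everything else can. Put

$$\mathbf s=\mathbf z'-\mathbf z,\qquad X_{jl}=z_jz_l'-z_lz_j',\qquad D_m=\sum_{j>m}s_jz_j',$$

$$G_m=D_m\big(\|\mathbf s\|^2-D_m\big)-\Big(\sum_{j\le m}s_j^2\Big)\Big(\sum_{j>m}z_j'^{\,2}\Big). \tag{5.1}$$

THEOREM 4. *There is an ordered run with $\mathbf z_i=\mathbf z$ and $\mathbf z_{i+1}=\mathbf z'$ for some $i<n$ if and only if*

$$\mathbf s^T\mathbf z'=0,\qquad X_{m,m+1}\ne0,\qquad G_m>0,\qquad 1\le m<n. \tag{5.2}$$

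*The number $i$, the vector $\mathbf z_1$ and the ratios of the $\lambda_j$ are then unique, and $i-1$ is the number of descents of the sequence $-z_j'/z_j$.*

*Proof.* For given $0<\lambda_1<\dots<\lambda_n$ put

$$\mathbf u=\frac{\mathbf K^{1/2}\mathbf z}{\|\mathbf K^{1/2}\mathbf z\|},\qquad \mathbf v=-\frac{\mathbf K^{1/2}\mathbf z'}{\|\mathbf K^{1/2}\mathbf z'\|}. \tag{5.3}$$

If the pair occurs, then by Lemma 1 $\mathbf s^T\mathbf z'=0$, and $\mathbf u,\mathbf v$ are the $i$th and $(i+1)$th columns of a Lanczos basis of $\mathbf K$. Lemma 3 then gives $X_{m,m+1}\ne0$ and the formula for $i$. We may therefore assume the first two conditions of (5.2). They imply that $\mathbf z$, $\mathbf z'$ and $\mathbf s$ are not null, and that no $(u_j,v_j)$ vanishes.

We show first that the pair occurs for a given $\mathbf K$ if and only if

$$\|\mathbf s\|^2z_jz_j'=\sum_{l\ne j}X_{jl}^2\frac{\lambda_l}{\lambda_l-\lambda_j},\qquad 1\le j\le n. \tag{5.4}$$

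Substituting (5.3) in (3.2) gives these equations with the factor $\|\mathbf s\|^2$ replaced by

$$\omega=\|\mathbf K^{1/2}\mathbf z\|\,\|\mathbf K^{1/2}\mathbf z'\|/b .$$

Summing over $j$ and using Lagrange's identity gives $\omega\|\mathbf z'\|^2=\sum_{j<l}X_{jl}^2=\|\mathbf s\|^2\|\mathbf z'\|^2$. Hence $\omega=\|\mathbf s\|^2$, and (5.4) is necessary.

Conversely assume (5.4). Multiplying by $\lambda_j$ and summing gives $\mathbf z^T\mathbf K\mathbf z'=0$, so $\mathbf u,\mathbf v$ are orthonormal. They satisfy (3.2) with the value of $b$ for which $\omega=\|\mathbf s\|^2$. Lemma 2 supplies a unique basis $\mathbf Q$ and position $i$. By Lemma 1, $\mathbf z_1$ must be a multiple of $\mathbf K^{-1/2}\mathbf q_1$, and exactly one multiple gives $\mathbf z_i=\mathbf z$. For this run $\mathbf z_{i+1}=\tau\mathbf z'$ with $\tau>0$. Since $\mathbf z_{i+1}$ is orthogonal to $\mathbf z_{i+1}-\mathbf z_i$, and $\mathbf z^T\mathbf z'=\|\mathbf z'\|^2$, we have $\tau=1$. Thus the pair occurs, with unique $i$ and $\mathbf z_1$.

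It remains to solve (5.4) for the $\lambda_j$. The sum of all the equations is an identity, and the sum over $j>m$ is

$$\sum_{j\le m<l}X_{jl}^2\frac{\lambda_j}{\lambda_l-\lambda_j}=\sum_{m<j<l}X_{jl}^2-\|\mathbf s\|^2\sum_{j>m}z_jz_j'. \tag{5.5}$$

Write $U=\sum_{j>m}s_j^2$ and $V=\sum_{j>m}z_j'^{\,2}$. By Lagrange's identity the right-hand side is

$$UV-D_m^2-\|\mathbf s\|^2(V-D_m)=G_m .$$

The left-hand side is positive, so $G_m>0$ is necessary. With $\ell_m=\log(\lambda_{m+1}/\lambda_m)$, equations (5.5) say that $\boldsymbol\ell$ is a stationary point, in the positive orthant, of

$$\Psi(\boldsymbol\ell)=\sum_{j<l}X_{jl}^2\log\big(1-e^{-(\ell_j+\dots+\ell_{l-1})}\big)-\sum_mG_m\ell_m. \tag{5.6}$$

This function is strictly concave because $X_{m,m+1}\ne0$. If all $G_m>0$, none of its terms is positive, and it tends to $-\infty$ when any $\ell_m$ tends to zero or infinity. It then has exactly one stationary point, proving the theorem.

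*Corollary 1.* Let two runs have initial matrices $h(\mathbf A)$ and $\tilde h(\mathbf A)$, where $th(t)$ and $t\tilde h(t)$ are positive and strictly increasing for $t>0$. Suppose that two successive iterates of one run, neither equal to $\mathbf x^*$, are also successive iterates of the other. Then the starting points coincide and the initial matrices are proportional.

*Proof.* Both runs are ordered when the eigenvectors of $\mathbf A$, arranged by increasing eigenvalue, are taken as axes. Apply Theorem 4.

This covers, for instance, the unit matrix and all the matrices $(\mathbf A+\tau\mathbf I)^{-1}$ with $\tau>0$.

*Corollary 2.* Identify runs that differ only by a factor in $\mathbf K$, and let $i<n$. At most $E(n-1,i)$ runs, ordered or not, have given values of $\mathbf z_i$ and $\mathbf z_{i+1}$.

For the case of equality, let $\mathbf s^T\mathbf w=0$, let $s_jw_l\ne s_lw_j$ for $j\ne l$, and let $\sum_{j\in J}s_jw_j\ne0$ for every non-empty proper subset $J$. Then for all sufficiently small $\varepsilon>0$ exactly $E(n-1,i)$ runs have $\mathbf z_i=\varepsilon\mathbf w-\mathbf s$ and $\mathbf z_{i+1}=\varepsilon\mathbf w$.

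*Proof.* The condition $G_m>0$ implies $D_m>0$. The rotation argument of Theorem 3, applied to the products $s_jz_j'$, therefore leaves at most one ordering in each class. For any run, Theorem 1 applied to (5.3) shows that the first of the ratios $-z_j'/z_j$ is negative and the last positive. So $i$ is again the number of descents round the circle, and the upper bound follows as before.

In the special case $G_m=\varepsilon\|\mathbf s\|^2\sum_{j>m}s_jw_j+O(\varepsilon^2)$, and no $X_{jl}$ with $j\neq l$ vanishes. For small $\varepsilon$ one ordering in every class thus satisfies (5.2), which gives equality.

## 6. Further Analysis of the Iteration Number

Theorem 3 fixes the pair and lets the spectrum vary. We now restrict the spectrum and let the pair vary. Describe a pair by $\mathbf u$ and $\mathbf w=b\mathbf v$ from (4.1). These vectors do not depend on the $\phi_k$, and $\mathbf w$ is tangent to the unit sphere at $\mathbf u$. We measure sets of points $(\mathbf u,\mathbf w)$ by surface area for $\mathbf u$ and by $(n-1)$-dimensional volume for $\mathbf w$.

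THEOREM 5. *Let $S$ be a measurable subset of the positive orthant in $n-1$ dimensions, and let $1\le i<n$. The points $(\mathbf u,\mathbf w)$ that occur at the $i$th iteration of ordered runs whose gap vectors lie in $S$ form a set of measure*

$$\frac{2E(n-1,i)}{(n-1)!}\operatorname{vol}(S). \tag{6.1}$$

*Proof.* By Lemma 1 the set is the image of the map

$$(\mathbf g,\mathbf q_1)\mapsto(\mathbf u,\mathbf w)=(\mathbf q_i,\,b_i\mathbf q_{i+1}),$$

where $\mathbf g\in S$ and $\mathbf q_1$ is a unit vector with no zero component. This map is smooth, and it is one-to-one by Theorem 1. It is unaffected by a shift of the spectrum, so we take $\lambda_1=0$.

Let $h_1,\dots,h_n$ be the diagonal elements of $\mathbf P=\sum_{k\le i}\mathbf q_k\mathbf q_k^T$, and put $\eta_m=\sum_{j>m}h_j$. Then

$$\sum_mg_m\,d\eta_m=\sum_j\lambda_j\,dh_j=2\sum_{k\le i}(\boldsymbol\Lambda\mathbf q_k)^Td\mathbf q_k=2\,\mathbf w^Td\mathbf u. \tag{6.2}$$

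The last equality follows from the three-term recurrence, because $\mathbf q_k^Td\mathbf q_k=0$ and $\mathbf q_{k+1}^Td\mathbf q_k+\mathbf q_k^Td\mathbf q_{k+1}=0$. Our measure is the Liouville measure, given by the $(n-1)$th exterior power of $d(\mathbf w^Td\mathbf u)$ divided by $(n-1)!$. By (6.2) it corresponds to

$$2^{1-n}\,dg_1\cdots dg_{n-1}\,d\eta_1\cdots d\eta_{n-1}=2^{1-n}\,dg_1\cdots dg_{n-1}\,dh_2\cdots dh_n. \tag{6.3}$$

Now fix $\mathbf g$ and the signs of the components $\xi_j$ of $\mathbf q_1$, and use the coordinates $\tau_j=\log(\xi_j^2/\xi_1^2)$ for $j\ge2$, with $\tau_1=0$. Let $\mathbf V$ be the $n\times i$ matrix with rows $(1,\lambda_j,\dots,\lambda_j^{i-1})$. Since $\mathbf P$ projects on the range of $\operatorname{diag}(\xi_j)\mathbf V$, we have for $j\ge2$

$$h_j=\frac{\partial}{\partial\tau_j}\log\det\big(\mathbf V^T\operatorname{diag}(e^{\tau_l})\mathbf V\big)=\frac{\partial}{\partial\tau_j}\log\sum_{|J|=i}\Delta_J^2\exp\Big(\sum_{l\in J}\tau_l\Big).$$

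Here the $\Delta_J$ are the Vandermonde minors of $\mathbf V$, none of which is zero.

We use two known results. First, if a finite set of vectors $\mathbf a$ has a convex hull with interior points, and all $c_{\mathbf a}>0$, the gradient of $\log\sum c_{\mathbf a}\exp(\mathbf a^T\boldsymbol\tau)$ is a diffeomorphism of the whole space onto the interior of that hull (Fulton, 1993, Section 4.2). In our case the $\mathbf a$ are the vectors of $n-1$ zeros and ones whose sum is $i-1$ or $i$. So $(h_2,\dots,h_n)$ covers exactly once the region

$$0<h_j<1,\qquad i-1<h_2+\dots+h_n<i .$$

Secondly, this region has volume $E(n-1,i)/(n-1)!$, a result of Laplace (see Stanley, 1977).

Integrating (6.3) and summing over the $2^n$ choices of signs gives (6.1), completing the proof.

By Theorem 1 the sets belonging to different iterations are disjoint. If $S$ has finite positive volume, the fraction of the possible pairs that belongs to the $i$th iteration is therefore $E(n-1,i)/(n-1)!$, however the eigenvalues are spaced.

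## 7. Conclusions

Broyden's analysis shows that the iteration matrix retains only the most recent choice of parameter. The results above show that the initial data are retained in full. For a run of $n$ steps with known, ordered axes, the two vectors of any correction before the last determine the initial matrix, the starting point and the number of iterations already performed. Two successive non-zero errors do the same, apart from a factor that has no influence on the iterates. The conditions of Theorems 2 and 4 are sufficient as well as necessary, so these vectors obey no further restriction that is valid for all ordered runs and all iterations.

Everything here assumes a quadratic function, exact line searches and exact arithmetic, and nothing has been proved about the sensitivity of the reconstruction to errors in the data. The proofs also depend on the two basis vectors being adjacent, since this is what puts the commutator in equation (3.3) in terms of the data. We leave open the corresponding problem for two errors separated by several iterations.

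## References

BOURHIS, J., CORDELIER, O., DUSSAULT, J.-P., MOUHTAL, O. & ORBAN, D. 2026 *Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems.* arXiv:2605.23761.

BROYDEN, C. G. 1967 *Math. Comp.* **21**, 368–381.

BROYDEN, C. G. 1970 *J. Inst. Maths Applics* **6**, 76–90.

CACHAZO, F., HE, S. & YUAN, E. Y. 2013 *J. High Energy Phys.* no. 10, 141.

DE BOOR, C. & GOLUB, G. H. 1978 *Linear Algebra Appl.* **21**, 245–260.

FORSGREN, A. & ODLAND, T. 2018 *Comput. Optim. Appl.* **69**, 225–241.

FULTON, W. 1993 *Introduction to Toric Varieties.* Princeton University Press.

GIBSON, P. C. 2002 *Trans. Amer. Math. Soc.* **354**, 4703–4749.

GLADWELL, G. M. L. 1986 *Q. J. Mech. Appl. Math.* **39**, 297–307.

HESTENES, M. R. & STIEFEL, E. 1952 *J. Res. Natn. Bur. Stand.* **49**, 409–436.

MEURANT, G. 2020 *Numer. Algorithms* **84**, 1353–1380.

MOSER, J. 1980 Geometry of quadrics and spectral theory. In *The Chern Symposium 1979*, 147–188. Springer.

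PARLETT, B. N. 1980 *The Symmetric Eigenvalue Problem.* Prentice-Hall.

SPITZER, F. 1956 *Trans. Amer. Math. Soc.* **82**, 323–339.

STANLEY, R. P. 1977 Eulerian partitions of a unit hypercube. In *Higher Combinatorics* (ed. M. Aigner), 49. Reidel.

STIELTJES, T. J. 1885 *Acta Math.* **6**, 321–326.

VARCHENKO, A. 1995 *Compositio Math.* **97**, 385–401.
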